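# Optimal compression of kernel expansions with free centres by interpolets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many interpolets are needed to replace $N$ kernel translates with arbitrary centres. The kernel is an $n$-fold product of a reproducing kernel of $H^s([0,1]^d)$, the interpolets have order and regularity above $s$, and errors are measured in the native norm. If $\nu=s-d/2>0$ is not an integer, the worst-case number for small relative error $\epsilon$ is of exact order $N\log^{n-1}(2N)\log^n(1/\epsilon)$. No separation of the centres is assumed, and no Riesz basis has a better dependence on $N$. If $\nu$ is an integer, no Riesz basis admits a finite bound, already for $N=\nu+1$. For non-integer $\nu$, we deduce an inverse theorem for kernel interpolation with optimally placed centres. For $n=1$, it characterizes all algebraic convergence rates.

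## 1. Introduction

Kernel methods approximate a function by a combination of kernel translates whose centres may be placed anywhere, see [22]. Harbrecht and Rosi [14] exchange this freedom for structure. They work on dyadic grids and sparse grids [12] in a basis of interpolets. Each interpolet consists of boundedly many point evaluations, and the scaled interpolets form a Riesz basis, so that the kernel matrices become well conditioned.

In this article, we ask what the exchange costs: *how many interpolets does it take to replace $N$ freely placed centres?* Expanding the translates one by one gives no answer. If centres nearly coincide, the coefficients of a kernel expansion can be arbitrarily large compared with its norm. For product kernels, the centres may moreover cluster differently in each variable.

Earlier work answers related questions. DeVore and Ron [5] prove direct estimates for approximation with $N$ free centres, and [19] gives rates for greedy selection. The Bernstein inequalities and inverse theorems in [15, 23] depend on the separation of the centres. An inverse theorem in terms of $N$ alone is classical for free-knot splines [17], which essentially covers $d=n=1$ with integer $s$. For Gaussians with free centres and widths, such Bernstein inequalities can fail [1]. In spaces of mixed smoothness, lattice cubature is known to beat sparse grids by logarithmic factors [9]. We know of no earlier result that compares arbitrary centres with interpolets for every target function.

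We consider $n$ factors of dimension $d$ and Matérn smoothness $\nu$. The setting of [14] is $d=1$, while radial kernels correspond to $n=1$. For $\nu\notin\mathbb N$ and sufficiently regular interpolets, we show that a constant multiple of

$$N\log^{n-1}(2N)\,\log^n(1/\epsilon)$$

interpolets reproduces any expansion with $N$ centres to relative accuracy $\epsilon$ in the native norm. They can be selected from the centres alone. The count is sharp jointly in $N$ and small $\epsilon$, and the factor $N\log^{n-1}(2N)$ is necessary in every Riesz basis. For $\nu\in\mathbb N$, which includes $H^2$ in the plane, every Riesz basis fails.

The upper bound rests on a smooth analogue of the heavy path decomposition of trees [20]. The lower bounds use digital nets built from Hermite interpolation [2, 10], Dick's digit interlacing [7], and test functions in the spirit of Roth [18].

Sections 2 and 3 introduce the kernels and the interpolets. Section 4 contains the basic estimates, from which we derive the compression in Section 5. The lower bounds are proved in Section 6. Section 7 treats convergence rates, and Section 8 concludes.

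## 2. Reproducing kernel Hilbert spaces

Let $\Omega=[0,1]^d$, $s>d/2$ and $\nu:=s-d/2$. Let $\kappa$ be the reproducing kernel of a Hilbert space $\mathcal H$ which equals $H^s(\Omega)$ with an equivalent norm. The Matérn kernel of smoothness $\nu$ is an example. For $n\ge1$, the space $\boldsymbol{\mathcal H}:=\mathcal H^{\otimes n}$, with norm $\|\cdot\|$, has the kernel $\boldsymbol\kappa(\mathbf x,\mathbf y)=\prod_i\kappa(x_i,y_i)$. For finite $X\subset\Omega^n$, we set

$$\boldsymbol{\mathcal H}_X:=\operatorname{span}\{\boldsymbol\kappa(\cdot,\mathbf x):\mathbf x\in X\},\qquad \Sigma_N:=\bigcup_{|X|\le N}\boldsymbol{\mathcal H}_X .$$

The kernel interpolant $f_X$ is the orthogonal projection of $f$ onto $\boldsymbol{\mathcal H}_X$. Hence $E_N(f):=\operatorname{dist}(f,\Sigma_N)$ is the interpolation error for $N$ optimally placed centres.

Let $\mathcal K:\boldsymbol{\mathcal H}'\to\boldsymbol{\mathcal H}$ be the Riesz map, so that $\mathcal K\delta_{\mathbf x}=\boldsymbol\kappa(\cdot,\mathbf x)$. Every $u\in\boldsymbol{\mathcal H}'$ acts on $\mathbf H^s:=H^s(\mathbb R^d)^{\otimes n}$ by restriction. With $\|\cdot\|_*$ the dual norm of $\mathbf H^s$, we have

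$$\|\mathcal Ku\|^2\sim\|u\|_*^2\sim\int|\hat u(\boldsymbol\omega)|^2\prod_{i=1}^n(1+|\omega_i|)^{-2s}\,\mathrm d\boldsymbol\omega. \tag{2.1}$$

**Definition 2.1.** For a Riesz basis $\mathcal B$ of $\boldsymbol{\mathcal H}$, let $\sigma_M^{\mathcal B}(f)$ be the error of best approximation of $f$ by combinations of $M$ basis elements. We denote by $M_{\mathcal B}(N,\epsilon)\in\mathbb N_0\cup\{\infty\}$ the least $M$ such that $\sigma_M^{\mathcal B}(f)\le\epsilon\|f\|$ for all $f\in\Sigma_N$.

On $\mathbb R^d$, $|\cdot|$ is the maximum norm and $B(x,r)$ is the corresponding closed ball. For multi-indices, $|\mathbf a|=\sum_ia_i$. Implied constants may depend on $d,n,s$, the kernel and the basis, but never on $N$, $\epsilon$ or the centres.

## 3. Multiresolution analysis and interpolets

Let $\phi$ be the Deslauriers–Dubuc function [4] of even order $\widetilde d$ and Sobolev regularity $\widetilde\gamma$. Throughout, we assume $s<\min\{\widetilde\gamma,\widetilde d\}$. We fix $0<\theta<\nu$ with $s+\theta<\min\{\widetilde\gamma,\widetilde d\}$. If $\nu\notin\mathbb N$, we also require $\theta<\operatorname{dist}(\nu,\mathbb Z)$.

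**Definition 3.1.** Functions $g_\lambda$ with levels $|\lambda|\in\mathbb N_0$ and nodes $x_\lambda\in\mathbb R^d$ form a *bump system* if, for some $C$ and $R\ge2$:

- **(B1)** $g_\lambda(x)=2^{-\nu|\lambda|}G_\lambda(2^{|\lambda|}(x-x_\lambda))$, where $\operatorname{supp}G_\lambda\subset B(0,R)$ and $\|G_\lambda\|_{H^{s+\theta}}\le C$;
- **(B2)** each ball of radius $2^{-j}$ contains $x_\lambda$ for at most $C$ indices of level $j$.

We write $g_{\boldsymbol\lambda}=g_{\lambda_1}\otimes\dots\otimes g_{\lambda_n}$. For a finitely supported measure $u=\sum u_{\mathbf x}\delta_{\mathbf x}$, with $\mathbf x=(y,\mathbf x')$ and $y\in\mathbb R^d$, let $u[g]:=\sum u_{\mathbf x}\,g(y)\,\delta_{\mathbf x'}$. This is a measure in $n-1$ factors, or a number if $n=1$.

**Lemma 3.2.** *Every bump system satisfies*

$$\Big\|\sum c_{\boldsymbol\lambda}g_{\boldsymbol\lambda}\Big\|_{\mathbf H^s}^2\lesssim\sum c_{\boldsymbol\lambda}^2,\qquad \sum_{\boldsymbol\lambda}|\langle u,g_{\boldsymbol\lambda}\rangle|^2\lesssim\|u\|_*^2,\qquad \sum_\lambda\|u[g_\lambda]\|_*^2\lesssim\|u\|_*^2 .$$

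*The constants depend on the system only through $C$ and $R$.*

*Proof.* Let $n=1$ and $F_j=\sum_{|\lambda|=j}c_\lambda g_\lambda$. Scaling gives $\|g_\lambda\|_{H^{s\pm\theta}}\lesssim2^{\pm\theta j}$. The supports on one level have bounded overlap, so the Sobolev–Slobodeckij form of the norm yields $\|F_j\|_{H^{s\pm\theta}}^2\lesssim2^{\pm2\theta j}\sum_{|\lambda|=j}c_\lambda^2$. Summing

$$|(F_j,F_l)_{H^s}|\le\|F_j\|_{H^{s+\theta}}\|F_l\|_{H^{s-\theta}}$$

over $j\le l$ proves the first bound. The second is its dual. Both extend to tensor products, and the third is the tensor product of the second with the identity. ∎

We next recall the interpolets, see [3, 8, 14]. Let $j\ge j_0$ with $j_0$ fixed and sufficiently large. Data on $2^{-j}\mathbb Z\cap[0,1]$ are extended at both ends by polynomial extrapolation and then interpolated by the functions $\phi(2^j\cdot-k)$. Tensorization gives local interpolation projectors $I_j$ for the grids $\Delta_j=2^{-j}\mathbb Z^d\cap\Omega$. Their ranges are nested and contain the polynomials of degree less than $\widetilde d$. Let $\phi_{j,x}$, $x\in\Delta_j$, be the nodal bases, and put $I_{j_0-1}:=0$, $\Delta_{j_0-1}:=\emptyset$. For $\lambda=(j,x)$ with $x\in\Delta_j\setminus\Delta_{j-1}$, define

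$$\langle\psi_\lambda,f\rangle:=2^{\nu j}(f-I_{j-1}f)(x),\qquad\widetilde\psi_\lambda:=2^{-\nu j}\phi_{j,x}.$$

The measure $\psi_\lambda$ has boundedly many atoms. Each $\phi_{j,x}$ is a combination of boundedly many nearby translates of $\phi^{\otimes d}(2^j\cdot)$ with bounded coefficients. Extended to $\mathbb R^d$ in this way, the $\widetilde\psi_\lambda$ form a bump system with $G_\lambda(0)=1$.

The two families are biorthogonal Riesz bases of $H^s(\Omega)'$ and $H^s(\Omega)$, by the following standard argument. The Bramble–Hilbert lemma gives $\sum_{|\lambda|=j}|\langle\psi_\lambda,f\rangle|^2\lesssim2^{\mp2\theta j}\|f\|^2_{H^{s\pm\theta}}$. Applied to the Littlewood–Paley pieces of an extension of $f$, this yields $\sum_\lambda|\langle\psi_\lambda,f\rangle|^2\lesssim\|f\|_{H^s}^2$. By Lemma 3.2, the series $\sum\langle\psi_\lambda,f\rangle\widetilde\psi_\lambda$ converges in $H^s(\Omega)$ and satisfies the converse bound. Its sum is $f$, since $I_jf\to f$ uniformly.

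Consequently, $\Psi:=(\mathcal K\psi_{\boldsymbol\lambda})$ is a Riesz basis of $\boldsymbol{\mathcal H}$. The coefficients of $f=\mathcal Ku$ are

$$c_{\boldsymbol\lambda}(f)=\langle u,\widetilde\psi_{\boldsymbol\lambda}\rangle. \tag{3.1}$$

We write $\sigma_M:=\sigma_M^\Psi$ and $\mathcal V_\Lambda:=\operatorname{span}\{\mathcal K\psi_{\boldsymbol\lambda}:\boldsymbol\lambda\in\Lambda\}$.

## 4. Estimates for bump systems on point sets

In this section, $\nu\notin\mathbb N$. A point can lie in the supports of bumps on all levels. We rewrite the bumps on a given set of $N$ points so that each point effectively takes part in only $\mathcal O(\log N)$ levels. Let $T_zF$ be the Taylor polynomial of $F$ at $z$ of degree $\lfloor\nu\rfloor$.

**Lemma 4.1.** *For fixed $\chi\in C_c^\infty(\mathbb R^d)$ and all $F\in H^{s+\theta}(\mathbb R^d)$,*

$$\|\chi\,(F-T_0F)\|_{H^{s+\theta}}\lesssim\big\||\omega|^{s+\theta}\hat F\big\|_{L^2}.$$

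*Proof.* Split $\hat F$ at $|\omega|=1$. The right-hand side bounds the $H^{s+\theta}$-norm of the high-frequency part, and hence its Taylor coefficients. Since $\lfloor\nu\rfloor+1>\nu+\theta$, the Cauchy–Schwarz inequality shows that it also bounds the supremum of each derivative of order at least $\lfloor\nu\rfloor+1$ of the low-frequency part. Taylor's formula completes the proof. ∎

**Theorem 4.2.** *Let $\nu\notin\mathbb N$, let $(g_\lambda)$ be a bump system, and let $y_1,\dots,y_N\in\mathbb R^d$, with repetitions allowed. There are functions $g_{\lambda,k}$, $k\in\mathbb Z$, with the following properties, where $N_{\lambda,k}$ is the number of $i$ with $g_{\lambda,k}(y_i)\neq0$.*

- **(i)** *$g_\lambda(y_i)=\sum_k2^{-\theta|k|}g_{\lambda,k}(y_i)$ for all $\lambda$ and $i$.*
- **(ii)** *For each $k$, the nonzero $g_{\lambda,k}$ form a bump system with levels $|\lambda|+k$.*
- **(iii)** *For each $k$, at most $\mathcal O(N)$ indices $\lambda$ have $N_{\lambda,k}>0$.*
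- **(iv)** *$\sum_{|k|\le K}\sum_\lambda N_{\lambda,k}\lesssim KN\log(2N)$ for all $K\in\mathbb N$.*

*All constants are independent of $k$, $K$ and the points.*

*Proof.* Let $Y=\{y_1,\dots,y_N\}$, let $\#S$ be the number of $i$ with $y_i\in S$, and put $r_l:=R2^{-l}$.

*Step 1: Construction.* Fix $\lambda$ of level $j$. If $B(x_\lambda,r_j)$ misses $Y$, set all $g_{\lambda,k}=0$. Otherwise, define

$$S_l:=B(x_\lambda,7r_l),\qquad m_l:=\#S_l,\qquad 0\le l\le j.$$

For $y\in Y$, let $\varrho(y)$ be the smallest radius with $\#(B(y,\varrho(y))\cap S_j)>m_j/2$. Let $z=z_\lambda\in Y$ minimize $\varrho$. Any two of these balls intersect, so $|y-z|\le2\varrho(y)$. Hence, for all $l$,

$$y\in Y,\quad |y-z|>r_l\quad\Longrightarrow\quad\#\big(B(y,r_{l+1})\cap S_j\big)\le m_j/2. \tag{4.1}$$

If $|z-x_\lambda|>2r_j$, we keep $g_\lambda$ as a single piece of level $j$. In this case, every $y\in Y\cap B(x_\lambda,r_j)$ has $\varrho(y)\le8r_j$ and therefore $r_j<|y-z|\le16r_j$.

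Now let $|z-x_\lambda|\le2r_j$. Let $\tau$ be the power of $4/3$ with $m_j<\tau\le\frac43m_j$, and let $j^*\le j$ be the smallest $l\geq0$ with $m_l<\tau$. Then

$$m_l<\tfrac43m_j\qquad\text{for }j^*\le l\le j. \tag{4.2}$$

Fix a smooth $\eta$ which equals one on $B(0,3R)$ and vanishes outside $B(0,4R)$. Put $\eta_l:=\eta(2^l(\cdot-z))$ and $\chi_l:=\eta_l-\eta_{l+1}$. Then $\chi_l(x)\ne0$ implies $\frac32r_l<|x-z|\le4r_l$. With $T:=T_zg_\lambda$, we have pointwise

$$g_\lambda=g_\lambda\eta_j=T\eta_{j^*}-\sum_{j^*\le l<j}T\chi_l+\sum_{l\ge j}(g_\lambda-T)\chi_l. \tag{4.3}$$

The piece of level $l$ is the term containing $\chi_l$, to which we add $T\eta_{j^*}$ if $l=j^*$.

In both cases, $g_{\lambda,k}$ is $2^{\theta|k|}$ times the piece of level $l=j+k$, or zero if there is no such piece. Its node is $z_\lambda$. This gives (i). Note that at most three pieces of $g_\lambda$ are nonzero at any point.

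*Step 2: Proof of (ii).* For an unsplit bump, (B1) is clear. Otherwise, we use the variable $v=2^l(x-z)$. For $k\ge0$, apply Lemma 4.1 to $F(v)=G_\lambda(2^j(z-x_\lambda)+2^{-k}v)$. It bounds the $H^{s+\theta}$-norm of $(g_\lambda-T)\chi_l$ in this variable by a multiple of

$$2^{-\nu j}2^{-(\nu+\theta)k}=2^{-\nu l}2^{-\theta k}.$$

For $k\le0$, the coefficients of $T$ in the variable $v$ are bounded by a multiple of $2^{-\nu j}2^{\lfloor\nu\rfloor|k|}\le2^{-\nu l}2^{-\theta|k|}$. Here we use $\nu\notin\mathbb N$. Thus (B1) holds with radius $18R$.

For $k\ge0$, property (B2) is inherited from $(g_\lambda)$, since $|z_\lambda-x_\lambda|\le17r_j$. For $k<0$, consider the indices of level $j$ which have a piece of level $l$ and whose nodes $z_\lambda$ lie in a given ball of radius $2^{-l}\le r_l/2$. Let $P$ be their number, and let $\lambda$ be one with minimal $m_j$. Every other such $\lambda'$ satisfies $|x_\lambda-x_{\lambda'}|\le3r_l$, so $S_j(\lambda')\subset S_l(\lambda)$. The balls $S_j(\lambda')$ have bounded overlap. By (4.2), we get $Pm_j(\lambda)\lesssim m_l(\lambda)<\frac43m_j(\lambda)$, and so $P\lesssim1$.

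*Step 3: Proof of (iv).* Suppose that the piece of level $l$ of $g_\lambda$ is nonzero at $y\in Y$, and put $l':=\min\{j,l\}$. Then $|y-x_\lambda|\le6r_{l'}$, and one of the following holds:

$$\text{(a)}\quad r_l<|y-z|\le16r_l,\qquad\qquad\text{(b)}\quad g_\lambda\text{ is split and }l=j^*.$$

In case (a), the ball $B(y,r_{l+1})$ lies in $S_{l'}$ and, by (4.1), misses at least $m_j/2$ points of $S_j$. Since $m_{l'}<\frac43m_j$,

$$\#B(y,r_{l+1})\le m_{l'}-m_j/2\le\tfrac34m_{l'}\le\tfrac34\#B(y,r_{l'-4}).$$

In case (b) with $l>0$,

$$\#B(y,r_{l+1})\le m_l<\tau\le m_{l-1}\le\#B(y,r_{l-5}).$$

Call $h\in\mathbb Z$ *critical* for $y$ if $h=0$ or if the interval $(\#B(y,r_{h+1}),\#B(y,r_h)]$ contains a power of $4/3$. Each $y\in Y$ has at most $1+\log_{4/3}N$ critical levels. We have shown that one of them lies in $[l'-5,l]$.

Fix $y$. For $0\le k\le K$, this leaves $\mathcal O(K\log 2N)$ values of $j$. Each of them admits $\mathcal O(1)$ indices with $|y-x_\lambda|\le6r_j$, and each index contributes at most three pieces. For each $-K\le k<0$, it leaves $\mathcal O(\log2N)$ values of $l$, and each of these contributes $\mathcal O(1)$ pieces by (ii). Summation over $y_1,\dots,y_N$ gives (iv).

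*Step 4: Proof of (iii).* Fix $k$. All nodes lie in $Y$, so by (ii) there are $\mathcal O(N)$ pieces of level $0$. If a piece of level $l>0$ does not vanish on $Y$, then some $y\in Y$ satisfies (a). Indeed, in case (b) we may take $y\in S_{l-1}\setminus S_l$.

We count these pieces as for net trees [13]. Choose nested sets $Y_{-5}\subset Y_{-4}\subset\dots\subset Y$, where $Y_l$ is maximal with mutual distances greater than $r_l$. There are $y',z'\in Y_{l+2}$ within distance $r_l/4$ of $y,z$. They are distinct and $|y'-z'|<r_{l-5}$. Hence one of them belongs to $Y_{l+2}\setminus Y_{l-5}$, and it lies within $17r_l$ of the node $z$. By (ii), the number of pieces of level $l$ is therefore $\mathcal O(|Y_{l+2}\setminus Y_{l-5}|)$. These cardinalities sum to at most $7N$. ∎

## 5. Compression of kernel expansions

We now apply Theorem 4.2 to one factor at a time.

**Lemma 5.1.** *Let $\nu\notin\mathbb N$ and let $(g_\lambda)$ be a bump system. For every $X\subset(\mathbb R^d)^n$ with $|X|\le N$ and every $K\in\mathbb N$, there is a set $\Lambda$ with $|\Lambda|\lesssim K^nN\log^{n-1}(2N)$ such that all measures $u$ on $X$ satisfy*

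$$\Big(\sum_{\boldsymbol\lambda\notin\Lambda}|\langle u,g_{\boldsymbol\lambda}\rangle|^2\Big)^{1/2}\lesssim2^{-\theta K}\|u\|_*. \tag{5.1}$$

*Proof.* We use induction on $n$. For $n=0$ there is a single, empty, index. We retain it exactly if $X\ne\emptyset$, so that the left-hand side of (5.1) vanishes.

For $n\ge1$, apply Theorem 4.2 to the first components of the points of $X$. The measure $u[g_{\lambda,k}]$ is supported in the set

$$X_{\lambda,k}:=\{\mathbf x':(y,\mathbf x')\in X\text{ for some $y$ with }g_{\lambda,k}(y)\ne0\},$$

which has at most $N_{\lambda,k}$ points. Let $\Lambda_{\lambda,k}$ be the index set which the induction hypothesis assigns to it, empty if $X_{\lambda,k}$ is empty. Put

$$\Lambda:=\bigcup_{|k|\le K}\bigcup_\lambda\{\lambda\}\times\Lambda_{\lambda,k}.$$

For $n=1$, property (iii) gives $|\Lambda|\lesssim KN$. For $n\ge2$, property (iv) gives

$$|\Lambda|\lesssim K^{n-1}\log^{n-2}(2N)\sum_{|k|\le K}\sum_\lambda N_{\lambda,k}\lesssim K^nN\log^{n-1}(2N).$$

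By (i), we have

$$\langle u,g_\lambda\otimes g_{\boldsymbol\lambda'}\rangle=\sum_k2^{-\theta|k|}\langle u[g_{\lambda,k}],g_{\boldsymbol\lambda'}\rangle .$$

By (ii) and Lemma 3.2, $\sum_\lambda\|u[g_{\lambda,k}]\|_*^2\lesssim\|u\|_*^2$ uniformly in $k$. Consider the $\ell^2$-norm of the $k$-th term over $(\lambda,\boldsymbol\lambda')\notin\Lambda$. For $|k|\le K$, we have $\boldsymbol\lambda'\notin\Lambda_{\lambda,k}$, so this norm is $\mathcal O(2^{-\theta|k|}2^{-\theta K}\|u\|_*)$ by induction. For $|k|>K$, it is $\mathcal O(2^{-\theta|k|}\|u\|_*)$ by Lemma 3.2. Summing over $k$ proves (5.1). ∎

**Theorem 5.2.** *Let $\nu\notin\mathbb N$ and $0<\epsilon\le1/2$. For every set $X\subset\Omega^n$ of $N$ points, there is an index set $\Lambda$ with*

$$|\Lambda|\lesssim N\log^{n-1}(2N)\log^n(1/\epsilon)$$

*such that*

$$\operatorname{dist}(f,\mathcal V_\Lambda)\le\|f-f_X\|+\epsilon\|f\|\qquad\text{for all }f\in\boldsymbol{\mathcal H}.$$

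*In particular, $M_\Psi(N,\epsilon)\lesssim N\log^{n-1}(2N)\log^n(1/\epsilon)$.*

*Proof.* Apply Lemma 5.1 to $(\widetilde\psi_\lambda)$ with a suitable $K\sim\log(1/\epsilon)$. By (2.1) and (3.1), truncating the expansion of $f_X$ to $\Lambda$ causes an error of at most $\epsilon\|f_X\|\le\epsilon\|f\|$. ∎

**Remark 5.3.** The projection onto $\mathcal V_\Lambda$ requires only $\mathcal O(|\Lambda|)$ values of $f$. Its system matrix $[\langle\psi_{\boldsymbol\lambda},\mathcal K\psi_{\boldsymbol\lambda'}\rangle]$ is a principal submatrix of the Gramian of $\Psi$. Its condition number is therefore uniformly bounded, however ill conditioned the kernel matrix of $X$ may be.

## 6. Lower bounds

### 6.1. Random digital nets

We construct signed measures whose norm is spread over many levels. Let $\alpha:=\lceil2\nu\rceil+1$, choose $q\in\mathbb N$ with $2^q>\alpha n$, and put $t:=q(\alpha n+1)$. Let $m\geq0$ be the largest multiple of $q$ with $2^m\le N$. Then

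$$W:=2^m(m+1)^{n-1}\sim N\log^{n-1}(2N).$$

Let $Z$ be the set of the $2^m$ polynomials of degree less than $m/q$ over $\mathbb F_{2^q}$. We identify field elements $\mathbb F_2$-linearly with strings of $q$ bits. Choose distinct field elements $p_0$ and $p_{i,\beta}$ for $1\le i\le n$, $1\le\beta\le\alpha$. The successive Taylor coefficients of $z\in Z$ at $p_{i,\beta}$ form a bit sequence, whose $h$-th bit we call $\ell_{i,\alpha(h-1)+\beta}(z)$. Let $\ell_0(z)$ be the first bit of $z(p_0)$. All these maps are $\mathbb F_2$-linear forms on $Z$.

For $\mathbf a\in\mathbb N_0^n$ and a finite set $S$ of pairs $(i,c)$, put

$$D_{\mathbf a}:=\{(i,c):1\le c\le a_i\},\qquad\operatorname{ex}_{\mathbf a}(S):=\sum_{(i,c)\in S}(c-a_i)_+ .$$

The forms have two properties:

- **(N1)** If $|\mathbf a|+\operatorname{ex}_{\mathbf a}(S)/\alpha\le m-t$, then $\ell_0$ and the $\ell_{i,c}$, $(i,c)\in S$, are linearly independent.
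- **(N2)** If $|\mathbf a|\ge m+t$, then the bits $\ell_{i,c}(z)$, $(i,c)\in D_{\mathbf a}$, determine $z$.

Both follow from the unique solvability of Hermite interpolation with $m/q$ conditions. For (N1), let $e_{i,\beta}$ be the part of $\operatorname{ex}_{\mathbf a}(S)$ that belongs to $p_{i,\beta}$. The forms involve only the first $\lceil(a_i+e_{i,\beta})/(\alpha q)\rceil$ coefficients at this point. Together with $z(p_0)$, these are at most $(|\mathbf a|+\operatorname{ex}_{\mathbf a}(S)/\alpha)/q+\alpha n+1\le m/q$ conditions. In (N2), the bits provide $\sum_i\alpha\lfloor a_i/(\alpha q)\rfloor\ge m/q$ complete coefficients.

Let $\rho=2^{-L}$ with an integer $L\ge3$. Take independent random vectors $\zeta_i$, uniform on $[\frac14,\frac34]^d$, and $\xi_{i,c}$, uniform on $\{\frac12\le|\xi|\le1\}$. Define

$$x_i(z):=\zeta_i+\sum_{c\ge1}(-1)^{\ell_{i,c}(z)}\rho^c\xi_{i,c}\in\Omega,\qquad u:=\sum_{z\in Z}(-1)^{\ell_0(z)}\delta_{\mathbf x(z)}. \tag{6.1}$$

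Then $\mathcal Ku\in\Sigma_N$. Let $A:=\{\mathbf a\in\mathbb N_0^n:|\mathbf a|=m+t\}$, so that $|Z||A|\sim W$. If $c$ is the first index with $\ell_{i,c}(z)\neq\ell_{i,c}(z')$, then $|x_i(z)-x_i(z')|\ge\rho^c-2\rho^{c+1}/(1-\rho)>\rho^c/2$. By (N2), we conclude:

- **(S)** For $\mathbf a\in A$, a product of cubes with side lengths at most $\rho^{a_i}/2$ contains $\mathbf x(z)$ for at most one $z$.

**Lemma 6.1.** *Uniformly in $m$ and $L$, we have $\mathbb E\|u\|_*^2\lesssim W\rho^{2\nu(m-t-n)}$.*

*Proof.* Fix $\boldsymbol\omega$ and put $\vartheta_{i,c}:=\rho^c\,\omega_i\cdot\xi_{i,c}$. Let $\mathcal C$ consist of the finite sets $S$ with $\sum_{(i,c)\in S}\ell_{i,c}=\ell_0$. Expanding the exponentials and summing over $z$ gives the absolutely convergent series

$$\hat u(\boldsymbol\omega)=2^me^{-\mathrm i\boldsymbol\omega\cdot\boldsymbol\zeta}\sum_{S\in\mathcal C}\ \prod_{(i,c)\in S}(-\mathrm i\sin\vartheta_{i,c})\prod_{(i,c)\notin S}\cos\vartheta_{i,c}.$$

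The $\xi_{i,c}$ are independent and symmetric, so the terms are orthogonal in expectation. Thus $\mathbb E|\hat u(\boldsymbol\omega)|^2=4^m\,\mathbb P(\mathsf S\in\mathcal C)$, where the random set $\mathsf S$ contains each pair $(i,c)$ independently with probability $\pi_{i,c}:=\mathbb E\sin^2\vartheta_{i,c}$.

Define $\mathbf a\in\mathbb N^n$ by $\rho^{1-a_i}\le1+|\omega_i|<\rho^{-a_i}$. The characteristic function of $\xi_{i,c}$ is $\mathcal O((1+|\omega|)^{-1})$. Hence

$$|2\pi_{i,c}-1|\lesssim\rho^{(a_i-1-c)_+}\quad(c\le a_i),\qquad\pi_{i,c}\lesssim\rho^{2(c-a_i)}\quad(c>a_i).$$

By the first bound, for $\mathbf a'\le\mathbf a$ each value of $\mathsf S\cap D_{\mathbf a'}$ has probability $\mathcal O(2^{-|\mathbf a'|})$. By the second, $\mathbb E\rho^{-\operatorname{ex}_{\mathbf a}(\mathsf S)}\lesssim1$.

Put $k:=m-t-|\mathbf a|$ and suppose first that $k\ge0$. By (N1), the event $\mathsf S\in\mathcal C$ requires $\operatorname{ex}_{\mathbf a}(\mathsf S)>\alpha k$. This condition depends only on $\mathsf S\setminus D_{\mathbf a}$ and has probability $\mathcal O(\rho^{\alpha k})$. Given $\mathsf S\setminus D_{\mathbf a}$, at most one value of $\mathsf S\cap D_{\mathbf a}$ leads to $\mathcal C$, again by (N1). Therefore

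$$\mathbb P(\mathsf S\in\mathcal C)\lesssim2^{-m}(2\rho^\alpha)^{k_+}.$$

This bound also holds for $k<0$. It is trivial if $m<t$, and otherwise we condition on $\mathsf S\setminus D_{\mathbf a'}$ for some $\mathbf a'\le\mathbf a$ with $|\mathbf a'|=m-t$.

The weight in (2.1) has integral $\mathcal O(\rho^{2\nu(|\mathbf a|-n)})$ over the frequencies that belong to $\mathbf a$. We obtain

$$\mathbb E\|u\|_*^2\lesssim2^m\rho^{2\nu(m-t-n)}\sum_{k\in\mathbb Z}(m+|k|+1)^{n-1}\rho^{-2\nu k}(2\rho^\alpha)^{k_+}.$$

Since $\alpha\ge2\nu+1$ and $\rho\le1/8$, the sum is $\mathcal O((m+1)^{n-1})$. ∎

### 6.2. Sharpness for interpolets

**Theorem 6.2.** *There is $\epsilon_0>0$ such that, for all $N\geq1$ and $0<\epsilon\le\epsilon_0$,*

$$M_\Psi(N,\epsilon)\gtrsim N\log^{n-1}(2N)\log^n(1/\epsilon).$$

*Proof.* Fix $j_1>j_0+3$ with $4R\le2^{j_1}$, where $R$ belongs to the system $(\widetilde\psi_\lambda)$. Let $\mathcal J$ consist of the $L^n|A|$ level vectors $\mathbf j$ which satisfy $0\le j_i-j_1-La_i<L$ for some $\mathbf a\in A$ and all $i$. By (S), a function $\widetilde\psi_{\boldsymbol\lambda}$ with levels in $\mathcal J$ sees at most one atom of the measure (6.1).

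Call $(z,\mathbf j)\in Z\times\mathcal J$ *good* if $\widetilde\psi_{\boldsymbol\lambda}(\mathbf x(z))\ge2^{-n-\nu|\mathbf j|}$ for some $\boldsymbol\lambda$ with levels $\mathbf j$. The $G_\lambda$ are equicontinuous and $G_\lambda(0)=1$. Hence $\widetilde\psi_\lambda\ge2^{-1-\nu j}$ on $B(x_\lambda,c2^{-j})$, where $j=|\lambda|$ and $c>0$ is fixed. On each level $j\ge j_1$, these balls cover a fixed proportion of every subcube of $\Omega$ of side $1/2$. Given the $\xi_{i,c}$, the $x_i(z)$ are independent and uniform on such cubes. So each pair is good with probability at least some constant $p>0$.

With probability at least $p/2$, a proportion of at least $p/2$ of the pairs is good. By Lemma 6.1 and Markov's inequality, one of these realizations also satisfies $\|u\|_*^2\lesssim W\rho^{2\nu(m-t-n)}$. Distinct good pairs give distinct indices $\boldsymbol\lambda$. Thus $f=\mathcal Ku$ has $P\gtrsim WL^n$ coefficients of modulus $\gtrsim\rho^{\nu(m+t+n)}$. For $M\le P/2$, it follows that

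$$\sigma_M(f)\ge c_1\,2^{-2\nu(t+n)L}\|f\|,$$

with $c_1>0$ independent of $L$ and $m$. Choose the largest $L$ for which the factor on the right exceeds $\epsilon$. For small $\epsilon_0$, we have $L\ge3$ and $L\sim\log(1/\epsilon)$. ∎

### 6.3. Arbitrary Riesz bases

The next lemma says that no fixed basis can compress many bumps whose relative positions are random.

**Lemma 6.3.** *Let $(g_Q)$ be a countable family with $\|\sum c_Qg_Q\|_{\mathbf H^s}^2\le C_0\sum c_Q^2$. Let $V$ be a finite set of vertices of a connected graph with distance $D$ and degrees less than $\Gamma$. Let $u\in\boldsymbol{\mathcal H}'$ be random, and let $Q_v$, $v\in V$, be random and pairwise distinct indices. Assume that*

$$|\langle u,g_{Q_v}\rangle|\ge1\quad(v\in V),\qquad\mathbb E\|u\|_*^2\le C_0|V|, \tag{6.2}$$

*and that any two vertices of $V$ can be labelled $v,v'$ so that*

$$\sum_Q\sup_{Q'}\mathbb P(Q_v=Q,\,Q_{v'}=Q')\le C_0(2\Gamma^2)^{-2D(v,v')}. \tag{6.3}$$

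*Then, for every Riesz basis $\mathcal B$, some realization $f=\mathcal Ku$ satisfies $\sigma_M^{\mathcal B}(f)>\epsilon_0\|f\|$ for all $M<c|V|$. Here $\epsilon_0>0$ depends only on $C_0$ and the kernel, while $c>0$ also depends on the Riesz bounds.*

*Proof.* Write $\mathcal B=(\mathcal K\varphi_\beta)$ and $a_\beta(Q):=|\langle\varphi_\beta,g_Q\rangle|$. Then $\sum_\beta a_\beta(Q)^2\lesssim1$ and $\sum_Qa_\beta(Q)^2\lesssim1$. Together with (6.3), this gives

$$\mathbb E\sum_\beta a_\beta(Q_v)^2a_\beta(Q_{v'})^2\lesssim(2\Gamma^2)^{-2D(v,v')}.$$

For a triple of vertices of diameter $h$, we apply this to its most distant pair. The Cauchy–Schwarz inequality yields

$$\mathbb E\sum_\beta a_\beta(Q_v)a_\beta(Q_{v'})a_\beta(Q_{v''})\lesssim(2\Gamma^2)^{-h}.$$

There are at most $|V|\Gamma^{2h}$ such triples. Hence the test function $F:=\sum_v\operatorname{sign}\langle u,g_{Q_v}\rangle\,g_{Q_v}$ satisfies $\mathbb E\sum_\beta|\langle\varphi_\beta,F\rangle|^3\lesssim|V|$. By Markov's inequality, there is a realization with

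$$\|u\|_*^2\le3C_0|V|,\qquad\sum_\beta|\langle\varphi_\beta,F\rangle|^3\lesssim|V|.$$

Moreover, $\langle u,F\rangle\ge|V|$ and $\|F\|_{\mathbf H^s}^2\le C_0|V|$.

Suppose that $w=\sum c_\beta\varphi_\beta$ has $M$ terms and $\|\mathcal K(u-w)\|\le2\epsilon_0\|\mathcal Ku\|$. Then $\|c\|_{\ell^2}\lesssim|V|^{1/2}$. For small $\epsilon_0$, we also have $|\langle u-w,F\rangle|\le|V|/2$. Hölder's inequality gives

$$|V|/2\le\langle w,F\rangle\lesssim|V|^{1/2}M^{1/6}|V|^{1/3},$$

that is, $M\gtrsim|V|$. ∎

**Theorem 6.4.** *There is $\epsilon_0>0$ such that every Riesz basis $\mathcal B$ of $\boldsymbol{\mathcal H}$ satisfies*

$$M_{\mathcal B}(N,\epsilon_0)\gtrsim N\log^{n-1}(2N)\qquad\text{for all }N\ge1.$$

*If $\nu\in\mathbb N$, then even $M_{\mathcal B}(\nu+1,\epsilon_0)=\infty$.*

*Proof.* For $G\in C_c^\infty(\mathbb R^d)$ and dyadic cubes $I=2^{-j}(k+[0,1)^d)$, $j\geq0$, the functions $g_I:=2^{-\nu j}G(2^j\cdot-k)$ form a bump system. By Lemma 3.2, their tensor products are admissible in Lemma 6.3.

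For the first claim, let $G=1$ on $[0,1]^d$ and $\operatorname{supp}G\subset[-1,2]^d$. Put $\Gamma:=3n+1$ and fix $L\ge3$ with $\rho^{1/2}\le(2\Gamma^2)^{-2}$. Constants may now depend on $L$. We identify $v=(z,\mathbf a)\in V:=Z\times A$ with the $n$ words $(\ell_{i,c}(z))_{c\le a_i}$. By (N2), this embeds $V$ into the Cartesian product of $n$ binary trees, whose degrees are less than $\Gamma$.

Let $Q_v$ be the product of the dyadic cubes of side $\rho^{a_i}/8$ that contain the $x_i(z)$. By (S), the $Q_v$ are distinct, and the measure (6.1) satisfies $|\langle u,g_{Q_v}\rangle|=8^{-\nu n}\rho^{\nu(m+t)}$. After dividing $u$ by this number, (6.2) follows from Lemma 6.1.

To verify (6.3), let $v'=(z',\mathbf a')$, and let $c_i$ be the length of the common prefix of the $i$-th words. Then $D(v,v')=2(m+t)-2|\mathbf c|$. For cubes $I,I'$ of sides $\rho^{a_i}/8$ and $\rho^{a_i'}/8$, we claim that

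$$\mathbb P\big(x_i(z)\in I,\ x_i(z')\in I'\big)\lesssim\rho^{d(a_i+a_i'-c_i)}.$$

By symmetry, let $a_i\le a_i'$. The difference $x_i(z)-x_i(z')$ does not involve $\zeta_i$ and must lie in $I-I'$. This has probability $\mathcal O(\rho^{d(a_i-c_i)})$. Indeed, there is nothing to prove if $c_i=a_i$, and otherwise the difference contains the independent summand $\pm2\rho^{c_i+1}\xi_{i,c_i+1}$. Given the $\xi_{i,c}$, the event $x_i(z')\in I'$ has probability $\mathcal O(\rho^{da_i'})$. This proves the claim.

Multiplying over $i$, we get

$$\mathbb P(Q_v=Q,\,Q_{v'}=Q')\lesssim\rho^{d(m+t)}\rho^{dD(v,v')/2}.$$

Since $Q_v$ takes $\mathcal O(\rho^{-d(m+t)})$ values, (6.3) holds. As $|V|\sim W$, Lemma 6.3 yields the first assertion.

Now let $\nu\in\mathbb N$ and, for the moment, $n=1$. Choose $G$ with $G(x)=(x\cdot e_1)^\nu$ on $[0,2]^d$. For $J\in\mathbb N$, let $h:=2^{-9J}/\nu$, let $\zeta$ be uniform on $[\frac14,\frac34]^d$, and put

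$$u:=h^{-\nu}\sum_{k=0}^\nu(-1)^{\nu-k}\binom\nu k\delta_{\zeta+khe_1}.$$

Then $|\hat u(\omega)|\le\min\{|\omega|,2/h\}^\nu$. Since $2s=2\nu+d$, we obtain $\|u\|_*^2\lesssim J$.

Let $V=\{1,\dots,J\}$ be a path, so that $\Gamma=3$, and let $Q_v$ be the dyadic cube of level $9v$ that contains $\zeta$. On the support of $u$, the function $g_{Q_v}$ is a monic polynomial of degree $\nu$ in $x\cdot e_1$. Hence $\langle u,g_{Q_v}\rangle=\nu!$, and (6.2) holds. For $v\le v'$, the left-hand side of (6.3) is $\mathcal O(2^{-9d(v'-v)})$, which suffices because $2^9\ge18^2$. Lemma 6.3 gives $M_{\mathcal B}(\nu+1,\epsilon_0)\gtrsim J$ for every $J$.

For $n>1$, tensorize $u$ with a fixed Dirac measure and the $g_Q$ with a fixed smooth function that equals one at its atom. ∎

## 7. Convergence

Each $\psi_{\boldsymbol\lambda}$ has at most $C$ atoms for some fixed $C\in\mathbb N$, so that

$$E_{CM}(f)\le\sigma_M(f). \tag{7.1}$$

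The compression provides a converse.

**Theorem 7.1.** *Let $\nu\notin\mathbb N$ and $r>0$. There is $C_r$ such that, for all $f\in\boldsymbol{\mathcal H}$, $J\in\mathbb N_0$ and $M\ge C_r2^J(J+1)^{n-1}$,*

$$\sigma_M(f)\lesssim\sum_{k=0}^J2^{-r(J-k)}E_{2^k-1}(f).$$

*Proof.* Let $\varepsilon>0$ and $f_0:=0$. Choose $f_k\in\Sigma_{2^k-1}$ with $\|f-f_k\|\le E_{2^k-1}(f)+\varepsilon$. For $k<J$, the difference $f_{k+1}-f_k$ lies in $\Sigma_{2^{k+2}}$ and has norm at most $2E_{2^k-1}(f)+2\varepsilon$. Compress it by Lemma 5.1 with $K=\lceil r(J-k)/\theta\rceil$. The sum of the compressed differences approximates $f$ with the stated error, up to $\mathcal O(\varepsilon)$. Its number of terms is bounded by a multiple of

$$\sum_{k<J}(J-k)^n2^k(k+1)^{n-1}\lesssim2^J(J+1)^{n-1}.$$

Finally, let $\varepsilon\to0$. ∎

**Corollary 7.2.** *Let $\nu\notin\mathbb N$, $r>0$ and $f\in\boldsymbol{\mathcal H}$. Then*

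$$\sigma_M(f)=\mathcal O(M^{-r})\ \Longrightarrow\ E_N(f)=\mathcal O(N^{-r})\ \Longrightarrow\ \sigma_M(f)=\mathcal O\big(M^{-r}\log^{(n-1)r}M\big).$$

*If $n=1$ and $1/p=r+1/2$, then moreover*

$$\sum_{N\ge1}\frac{(N^rE_N(f))^p}{N}<\infty\quad\Longleftrightarrow\quad(c_\lambda(f))\in\ell^p. \tag{7.2}$$

*Proof.* The implications follow from (7.1) and from Theorem 7.1 with $r+1$ in place of $r$. For $n=1$, the same two estimates and the discrete Hardy inequality show that the series in (7.2) converges exactly if it does so with $\sigma_N$ in place of $E_N$. In a Riesz basis, this is equivalent to $\ell^p$-summability of the coefficients by Stechkin's theorem, see [6]. ∎

Below the rate $s/d$, the condition is one of classical smoothness.

**Corollary 7.3.** *Let $n=1$, $\nu\notin\mathbb N$, $0<r<s/d$ and $1/p=r+1/2$. For $f=\mathcal Ku$, the conditions in (7.2) hold if and only if $u\in B^{dr-s}_{p,p}(\mathbb R^d)$. For a Matérn kernel $\kappa(x,y)=\Phi(x-y)$, this means that the extension $\Phi*u$ of $f$ belongs to $B_{p,p}^{s+dr}(\mathbb R^d)$.*

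*Proof.* Let $(w_\mu)$ be a sufficiently smooth, compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$, with scaling functions on level $0$. Then $g_\mu:=2^{-s|\mu|}w_\mu$ is a bump system. The sequence $b_\mu:=\langle u,g_\mu\rangle$ satisfies $\|b\|_{\ell^2}\sim\|u\|_*$ and $\|b\|_{\ell^p}\sim\|u\|_{B^{dr-s}_{p,p}}$, see [21, Theorem 1.64].

Since Lemma 5.1 holds for every bump system, the proof of Theorem 7.1 also bounds the best $M$-term errors of $b$ in $\ell^2$. Convergence of the series in (7.2) thus implies $b\in\ell^p$.

Conversely, $c_\lambda(f)=\sum_\mu A_{\lambda\mu}b_\mu$ with $A_{\lambda\mu}:=2^{s|\mu|}(w_\mu,\widetilde\psi_\lambda)_{L^2}$. Consider the block with $|\lambda|=j$ and $|\mu|=l$.

If $l\ge j$, each row has $\ell^2$-norm $\mathcal O(2^{-\theta(l-j)})$, because $\|\widetilde\psi_\lambda\|_{H^{s+\theta}}\lesssim2^{\theta j}$. Each column has $\mathcal O(1)$ nonzero entries. As $p<2$, the block has norm $\mathcal O(2^{-\theta(l-j)})$ on $\ell^p$.

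If $l<j$, the entries are $\mathcal O(2^{-(s+d/2)(j-l)})$. There are $\mathcal O(1)$ nonzero entries per row and $\mathcal O(2^{d(j-l)})$ per column. So the block has norm $\mathcal O(2^{-(s-dr)(j-l)})$ on $\ell^p$.

Both bounds decay geometrically, and hence the matrix is bounded on $\ell^p$. The last assertion is the lifting property of Bessel potentials [21]. ∎

**Remark 7.4.** For $\nu\in\mathbb N$, the inverse implication in Corollary 7.2 fails in every Riesz basis $\mathcal B$. Take $\epsilon_0<1$ from Theorem 6.4, put $a_i:=(\epsilon_0/8)^i$, and build $f=\sum_{i\geq1}a_if_i$ from unit vectors $f_i\in\Sigma_{\nu+1}$ as follows. Choose $M_i\ge e^{1/a_i}$ with $\sigma^{\mathcal B}_{M_i}(\sum_{k<i}a_kf_k)\le\epsilon_0a_i/4$, and then $f_i$ with $\sigma^{\mathcal B}_{2M_i}(f_i)>\epsilon_0$. The remaining terms have total norm at most $\epsilon_0a_i/4$. Thus $\sigma^{\mathcal B}_{M_i}(f)\ge\epsilon_0/(2\log M_i)$, although $E_N(f)$ decays exponentially.

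## 8. Conclusion

For non-integer smoothness $\nu$, Theorems 5.2 and 6.2 give

$$M_\Psi(N,\epsilon)\sim N\log^{n-1}(2N)\log^n(1/\epsilon),\qquad N\ge1,\quad 0<\epsilon\le\epsilon_0 .$$

With a single factor, keeping the largest interpolet coefficients therefore attains every algebraic rate in the native norm that optimally placed centres attain. For product kernels, free centres gain at most a logarithmic factor. For integer $\nu$, neither statement holds in any Riesz basis.

These results concern approximation power, and we have not tracked the dependence of the constants on $n$. We also make no claim about the cost of finding the large coefficients of a given function. Adaptive wavelet solvers [11], combined with the matrix compression of [14], are a candidate for that task. Errors in weaker norms on the cube, where boundary effects enter as in [14, 16], are not covered.
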